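# Conic Neural Spacetimes: Planar DAGs Need Only a Constant Number of Time Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural spacetime represents the nodes of a weighted Directed Acyclic Graph (DAG) by points whose space coordinates record edge weights and whose time coordinates record reachability. The existing model compares its time outputs one coordinate at a time, which forces a linear number of time dimensions even for planar DAGs. We prove that this obstruction disappears when the light cone is learned. Our main theorem states that every finite poset with a planar cover graph embeds in $\mathbb R^{97}$, ordered by a polyhedral cone. Consequently, every weighted planar DAG has an embedding with 11 space and 97 time dimensions that reproduces its reachability relation and all its edge weights exactly. We also show that $O(g+1)$ time dimensions suffice in Euler genus $g$, and that $O(\log k)$ suffice for $k$-node DAGs excluding any fixed minor. General DAGs require $\Omega(k)$ time dimensions, whichever convex cone is used.

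## 1 Introduction

Taxonomies, citation networks and causal models are directed, so distances alone cannot describe them. Their nodes are therefore embedded in spaces that carry a partial order. The usual choices are the coordinatewise order (Vendrov et al., 2016) and the causal order of a Lorentzian spacetime (Clough & Evans, 2017; Law & Lucas, 2023). Sáez de Ocáriz Borde et al. (2025) introduced *Neural SpaceTimes* (NSTs), which have several time dimensions and learn the geometry together with the embedding.

**The Time Dimension Problem.** How many time dimensions does a learned geometry need? The general NST guarantee uses as many as the width of the DAG, which can be linear in the number of nodes. Theorem 2 of the same paper asserts that two suffice when the Hasse diagram is planar. That assertion is false: its proof relies on a theorem about planar *lattices*, and the planar posets of Kelly (1981) need linearly many (Proposition 1). We ask whether some learned geometry nevertheless represents all planar DAGs in bounded dimension.

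**Problem Formulation.** We seek one vector per node, together with a partial order on the whole ambient space that is invariant under translations and positive dilations. Such an order is given by a convex cone of future directions. The coordinatewise order and Minkowski space are the cases of an orthant and a round cone.

**The Conic Model.** We make one change to the NST: the last matrix of its time network may have more rows than columns. The light cone can then have many facets while the nodes stay in a low-dimensional space.

**Our contributions** are: **(1)** Theorem 1 shows that 97 time dimensions suffice for every planar DAG. To our knowledge, no sublinear bound was known for cone orders. **(2)** Corollary 1 also preserves all edge weights, in constant total dimension. **(3)** Theorem 2 extends the method to surfaces and excluded minors, and Proposition 2 shows that some restriction on the DAG is necessary.

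## 2 Preliminaries: DAGs, Cones, and Embeddings

### 2.1 Causal Structure

**Directed Graphs.** All graphs are finite and simple. In a DAG $G=(V,E)$, write $u\preccurlyeq v$ if there is a directed path, possibly of length zero, from $u$ to $v$. A function on $V$ is *monotone* if it does not decrease along any edge. An *upset* is a vertex set that no edge leaves. Connectivity, planarity, genus and minors refer to the underlying undirected graph. In particular, planar drawings need not point upward.

**Cones.** A convex cone $C\subseteq\mathbb R^T$ is *pointed* if $C\cap(-C)=\{0\}$. The relation $z'-z\in C$ is then a partial order.

**Definition 1 (Cone Dimension).** The *cone dimension* $\operatorname{cdim}(G)$ is the least $T$ for which there are a pointed convex cone $C\subseteq\mathbb R^T$ and a map $f:V\to\mathbb R^T$ with
$$u\preccurlyeq v\iff f(v)-f(u)\in C\qquad(u,v\in V).$$

Requiring $C$ to be the orthant gives the order dimension of Dushnik & Miller (1941). Both parameters depend only on the poset $(V,\preccurlyeq)$. A bound for planar DAGs therefore applies to every poset with a planar cover graph (undirected Hasse diagram), and to all its subposets.

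### 2.2 Spatial Structure

A weighted DAG carries weights $W:E\to(0,\infty)$. We measure space by the quasi-metric $\|z-z'\|_2^p$ with a trainable exponent $p\ge1$. This is the family used to prove the universal embedding theorem for NSTs. As in the NST training objective, we ask that distances match the weights of edges.

## 3 Conic Neural Spacetimes

Let the nodes have distinct feature vectors $x_v\in\mathbb R^N$. An NST is a triple $(\mathcal E,\mathcal D,\mathcal T)$. The encoder $\mathcal E$ maps features to $\mathbb R^{D+T}$, the function $\mathcal D$ measures distance in the first $D$ coordinates, and $\mathcal T$ acts on the last $T$. A point $z$ precedes $z'$ when $\mathcal T(z)\le\mathcal T(z')$ in every coordinate. In the original model, $\mathcal T$ has exactly $T$ outputs.

**Definition 2 (Conic NST).** A *conic NST* has a ReLU multilayer perceptron as its encoder, and
$$\mathcal D(z,z')=\|z_{1:D}-z'_{1:D}\|_2^p,\qquad \mathcal T(z)=\mathsf M\,z_{D+1:D+T},$$
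where $\mathsf M$ has positive entries and full column rank $T$.

The rank condition makes the light cone $\{z:\mathsf Mz\ge0\}$ pointed. Every conic NST thus defines a partial order on its time coordinates.

### 3.1 Embedding Guarantees

We first record why the change is needed.

**Proposition 1 (Square Layers Do Not Suffice; Kelly, 1981).** *For every $m\ge3$ there is a planar DAG with $4m-2$ nodes whose order cannot be represented by an original NST with fewer than $m$ time dimensions.* See Appendix B.5 for proof.

**Theorem 1 (Constant Time Dimension).** *For every planar DAG with $k$ nodes there are a map $f:V\to\mathbb R^{97}$ and a matrix $\mathsf M$, with positive entries, rank 97 and at most $k^2+97$ rows, such that*
$$u\preccurlyeq v\iff \mathsf Mf(u)\le\mathsf Mf(v).$$
*In particular, $\operatorname{cdim}(G)\le97$.* See Appendix B.3 for proof.

**Corollary 1 (Exact Spacetime Embeddings).** *Every weighted planar DAG admits a conic NST with $D=11$ and $T=97$ satisfying:*

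(i) **Causality:** *$u\preccurlyeq v$ if and only if $\mathcal T(\mathcal E(x_u))\le\mathcal T(\mathcal E(x_v))$, for all $u,v\in V$;*

(ii) **Exact Weights:** *$\mathcal D(\mathcal E(x_u),\mathcal E(x_v))=W(u,v)$ for every edge $u\to v$.*

See Appendix B.3 for proof.

The next two results describe what happens without planarity.

**Theorem 2 (Surfaces and Excluded Minors).** *Let $G$ be a DAG with $k\ge2$ nodes.*

(i) *If deleting $a$ nodes leaves a graph of Euler genus at most $g$, then $\operatorname{cdim}(G)\le105+32g+4a$.*

(ii) *If $G$ has no $K_h$ minor, then $\operatorname{cdim}(G)\le c_h\log k$, where $c_h$ depends only on $h$.*

*Both bounds are achieved by conic NSTs.* See Appendix B.4 for proof.

**Proposition 2 (Limits of Learned Cones).** *There are $k$-node DAGs of cone dimension $\Omega(k)$. There are also $k$-node DAGs of maximum degree three and cone dimension $\Omega(\sqrt k)$.* See Appendix B.5 for proof.

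Proposition 2 allows any number of facets. Theorem 1 is therefore not explained by the capacity of a large matrix to memorize the graph.

### 3.2 Outline of the Construction

For each pair $x\not\preccurlyeq y$ we need a monotone function that is larger at $x$ than at $y$. All these functions must lie in one linear space of bounded dimension.

We obtain them by discarding nodes in a bounded number of rounds. Each round applies thresholds to a fixed function and sends the discarded nodes far into the future or the past. Only the thresholds depend on $(x,y)$. After exponentiation, moving a threshold only changes a coefficient, so a round costs two dimensions in total.

It remains to bound the number of rounds. A planar DAG with one source becomes two-dimensional after certain edges are rerouted, and seven rounds control the effect of those edges. A layering argument then reduces a general planar DAG to two pieces, one with a single source and one with a single sink. Each piece is processed separately until no edge between them remains.

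## 4 Conclusion

Learning the light cone reduces the worst-case time dimension of planar DAGs from linear to constant. On every proper minor-closed class, it is at most logarithmic.

**Limitations.** The constants have not been optimized. The saving concerns the dimension of the node representations: by the proof of Proposition 1, $\mathsf M$ sometimes needs $\Omega(k)$ rows. Our coordinates can be very large, and we make no claim that gradient descent finds them. Corollary 1 preserves edge weights rather than all shortest-path distances, and its exponent $p$ depends on the input. We do not know whether the logarithm in Theorem 2(ii) is necessary.

## A Additional Background

### A.1 Results Used in the Proofs

Theorem 1 uses only the first two of the following facts.

**(F1) One source and one sink** (Baker et al., 1972; Kameda, 1975). Suppose a plane DAG has exactly one source and one sink, both on the outer face. Then there are functions $\alpha,\beta$ such that $u\preccurlyeq v$ if and only if $\alpha(u)\le\alpha(v)$ and $\beta(u)\le\beta(v)$.

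**(F2) Alternating cycles** (Trotter & Moore, 1977). An *alternating cycle* is a cyclic sequence of one or more pairs $(v_i,y_i)$ with $v_i\preccurlyeq y_{i+1}$ for all $i$. If a set of pairs contains no alternating cycle, then some monotone $\gamma$ has $\gamma(v)>\gamma(y)$ for all its pairs $(v,y)$. Indeed, adding all the edges $y\to v$ leaves the graph acyclic.

**(F3) A sparse vertex order** (van den Heuvel et al., 2017). The vertices of a planar graph can be ordered so that, for each $v$, at most ten earlier vertices are adjacent to $v$ or to a later neighbour of $v$.

**(F4) Surfaces** (Distel et al., 2022, Lemma 9 and its proof). Take any rooted spanning tree of a connected graph of Euler genus $g$. A *root path* is a tree path that starts at the root. Deleting at most $2g$ root paths leaves a planar graph. The graph also has a tree decomposition in which every bag is covered by $2g+12$ root paths.

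**(F5) Excluded minors** (Robertson & Seymour, 2003). For every $h$ there is a $c$ such that each $K_h$-minor-free graph has a tree decomposition whose torsos have the following form. (A *torso* is the graph on a bag, with its intersections with neighbouring bags made into cliques.) After deleting at most $c$ *apices*, the torso is the union of a graph $G_0$ embedded in a surface of Euler genus at most $c$ and at most $c$ disjoint *vortices*. Each vortex meets $G_0$ exactly in its *attachments* $x_1,\dots,x_n$, which lie in this order on the boundary of an empty disk. The disks are disjoint. Each vortex has a path decomposition $B_1,\dots,B_n$ of width at most $c$ with $x_j\in B_j$.

### A.2 Related Work

For the orthant, Blake et al. (2025) bound the dimension of posets with planar cover graphs by $O(s^8)$, where $s$ is the size of the largest standard example in the poset. Blake et al. (2026) obtain $O(s)$ for upward planar diagrams. In Kelly's examples, $s$ is linear in the number of nodes. For round cones, Felsner et al. (1999) show that some finite posets embed in no Minkowski space of any dimension.

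Gokhale et al. (2026) give each node two vectors and test reachability by an inner product. They obtain dimension 3 for rooted trees and $O(t\log k)$ for treewidth $t$. That test need not define a partial order on the ambient space. Their lower bounds, like our Proposition 2, use sign rank.

Several ingredients below have earlier sources. The layering is due to Thorup (2004), and appears in poset theory as the unfolding of Streib & Trotter (2014). Recording the first and last contact with a directed path is also Thorup's idea. Lemma 2 is inspired by the single-source decomposition of Holm et al. (2015) and by the shadows and reversing elements of Blake et al. (2022). Lemma 7 follows the separator methods of Abraham & Gavoille (2006) and Dujmović et al. (2017).

## B Proofs

### B.1 From Cuts to Cones

**Definition 3 (Cuts and Runs).** A *window* is a set $Z\subseteq V$. A *cut* is a function $\varphi:V\to\mathbb R$ together with a closed interval $I$. It is *admissible* on $Z$ if every edge $u\to v$ of $G[Z]$ with $\varphi(u)>\varphi(v)$ has both values in $I$. The cut *lifts* the vertices of $Z$ with values above $I$ and *drops* those with values below $I$. It *keeps* the others, which form the new window.

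A *run* of a list $\varphi_1,\dots,\varphi_m$ is a choice of intervals such that, starting from $V$, each cut is admissible on the current window. The run *resolves* $(x,y)$ if some cut removes $x$ or $y$, and the first such cut has $\varphi_i(x)>\varphi_i(y)$.

Let $\operatorname{cut}(G)$ be the least length of a list that has a resolving run for every pair $x\not\preccurlyeq y$.

Values $\pm\infty$ stand for sufficiently large positive or negative constants. We use four immediate rules.

- **(R1)** A function can be skipped by taking $I=\mathbb R$, so lists can be concatenated. A run remains admissible on a smaller initial window or on a subgraph.
- **(R2)** If $\varphi$ is monotone on a window containing $x$ and $y$, every interval is admissible. If $\varphi(x)>\varphi(y)$, the pair can be resolved. Otherwise, the interval $[\varphi(x),\varphi(y)]$ keeps both.
- **(R3)** Lists of length at most $m$ on disjoint vertex sets can be pasted into one list of length $m$. Their runs are available once the window lies in one of the sets.
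- **(R4)** Reversing all edges and negating all functions and intervals preserves admissibility and exchanges lifting with dropping. In particular, reversal preserves $\operatorname{cut}(G)$.

Both the index of a connected component and its negative are monotone. Hence
$$\operatorname{cut}(G)\le2+\max\{\operatorname{cut}(K):K\text{ a component of }G\}.\tag{1}$$

**Lemma 1 (Linearization).** *If $G$ has $k$ nodes and $\operatorname{cut}(G)\le m$, there are $f:V\to\mathbb R^{2m+1}$ and a matrix $\mathsf M$, with positive entries, full column rank and at most $k^2+2m+1$ rows, such that $u\preccurlyeq v$ if and only if $\mathsf Mf(u)\le\mathsf Mf(v)$.*

*Proof.* Fix a list of length $m$ and a resolving run for each pair $x\not\preccurlyeq y$. Only the relative order of finitely many values and endpoints matters, so we may assume that they are all integers. Fix $\lambda:V\to(0,1/4)$ strictly increasing along edges, and put $\psi_i=\varphi_i+\lambda$.

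**Step 1 – Exponentiating a cut.** For a base $N_i>1$ and $I=[a,b]$, define
$$h_{i,I}(v)=N_i^{\psi_i(v)-b-1/2}-N_i^{a-\psi_i(v)-1/2}.$$
For every $I$, this is a linear combination of the same two functions $N_i^{\psi_i}$ and $N_i^{-\psi_i}$. As $N_i\to\infty$:

- $h_{i,I}(v)\to0$ if $\varphi_i(v)\in I$;
- $h_{i,I}(v)-h_{i,I}(u)\to\infty$ if $\psi_i(u)<\psi_i(v)$ and $\varphi_i(u),\varphi_i(v)$ are not both in $I$.

For the second claim, both signed terms increase with $\psi_i$. Moreover, either $\varphi_i(v)>b$ or $\varphi_i(u)<a$, so one of the two increments diverges.

**Step 2 – Choosing the bases.** Suppose the run for $(x,y)$ has intervals $I_j$ and windows $V=Z_0\supseteq Z_1\supseteq\cdots$, and resolves the pair at step $n$. For $i\le n+1$, set
$$g^{xy}_i=\lambda+\sum_{j=i}^{n}h_{j,I_j}.$$
We choose $N_m,\dots,N_1$ in this order, maintaining the following for every pair with $i\le n$: the function $g_i^{xy}$ increases strictly along the edges of $G[Z_{i-1}]$, and $g_i^{xy}(x)>g_i^{xy}(y)$.

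On an edge inside $Z_i$, the function $g^{xy}_{i+1}$ already increases strictly, and the new term tends to zero. On any other edge of $G[Z_{i-1}]$, admissibility shows that $\psi_i$ increases, so the increment of the new term diverges.

If $i<n$, then $x,y\in Z_i$, and their strict inequality persists. If $i=n$, then $\psi_i(x)>\psi_i(y)$ and one of the two is removed, so the inequality follows from Step 1. There are finitely many pairs, so one large $N_i$ serves them all.

**Step 3 – The cone.** Let $f$ have coordinates $\lambda$ and $N_i^{\pm\psi_i}$. As rows of $\mathsf M$, take the coefficient vectors of all the $g_1^{xy}$, of $\lambda$, and of the $2m$ functions $\lambda+\varepsilon N_i^{\pm\psi_i}$. For small $\varepsilon>0$, all these functions are monotone. The functions $g_1^{xy}$ exclude every false relation, and the remaining rows give full rank.

Every row has first entry 1. We may therefore change to a basis of vectors close to the first unit vector, which makes all entries positive. ∎

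### B.2 Planar DAGs with One Source

In Lemmas 2 and 3, $H$ is an acyclically oriented plane triangulation with a unique source $r$, which lies on the outer face.

**Lemma 2 (Two Coordinates Outside Exceptional Edges).** *There are functions $\alpha,\beta$ on $V(H)$ and a family $\mathcal U$ of nonempty vertex sets with the following properties. Each $U\in\mathcal U$ is the set of vertices in an open disk $\Delta_U$ bounded by a cycle, and has a distinguished vertex $t_U$ on that cycle. Any two disks are disjoint or nested. Moreover:*

(a) *Every edge drawn in $\Delta_U$ has its head in $U$, and every vertex of the bounding cycle is $\preccurlyeq t_U$.*

(b) *If $U'\subsetneq U$, then $t_{U'}\in U$.*

(c) *If $v\in U$, then $\alpha(v)\le\alpha(t_U)$ and $\beta(v)\le\beta(t_U)$.*

(d) *If $\alpha$ or $\beta$ decreases along an edge $u\to v$, then $u=t_U$ and $v\in U$ for some $U$.*

(e) *If $\alpha(v)\le\alpha(y)$ and $\beta(v)\le\beta(y)$, then either $v\preccurlyeq y$, or some $U$ satisfies $v\in U$, $y\notin U$ and $t_U\preccurlyeq y$.*

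By (a), each $U$ is an upset, and
$$u\notin U,\quad v\in U,\quad u\preccurlyeq v\quad\Longrightarrow\quad u\preccurlyeq t_U.\tag{2}$$

*Proof.* A *lens* is a cycle formed by two internally disjoint directed paths with the same start and the same end. We call the common end its *top*. A lens is *closed* if no edge drawn in its open disk has its head on the cycle.

**Step 1 – Decomposing $H$.** Start with the outer triangle, which is a lens. Apply one of the following moves to each lens whose disk is not a face.

*Split.* If the lens is not closed, take an edge in its disk with head on the cycle. Follow edges backward until the cycle is reached, which is possible because no interior vertex is a source. This gives a directed path across the disk. By acyclicity, it either runs forward between two vertices of one side, or joins internal vertices of opposite sides. In both cases it divides the lens into two lenses.

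*Advance.* If the lens is closed, let $t$ be its top and $q,q'$ the two predecessors of $t$ on the cycle. Let $qtw$ be the face inside the disk on the edge $qt$. A closed lens has no interior chord, so $w$ is an interior vertex, and the edges are directed $q\to w$ and $t\to w$. Put the set $U$ of interior vertices into $\mathcal U$, with $t_U=t$. Continue with the lens whose sides end in $q\to w$ and $q'\to t\to w$.

Each new disk contains fewer faces, so the process ends. At that point every edge of $H$ has appeared on a lens. The recorded disks are disjoint or nested, and (a) holds. Different advances record different sets, because $w$ leaves the interior.

For (b), the cycle of $U'$ lies in the closed disk remaining after the advance at $U$, and it contains two edges into $t_{U'}$. By (a), a vertex on the cycle of $U$ has at most one incoming edge in that disk, since $q\to t$ has been cut off. Thus $t_{U'}\in U$.

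**Step 2 – Rerouting.** We build a plane digraph $H^*$ alongside this process. Each current lens is matched with a face of $H^*$ whose boundary is a copy of it. Start with a copy of the outer triangle. At a split, insert a copy of the splitting path in the matched face.

At an advance, call the matched face $F_U$, and use the names $q,q',t$ also for the copies on its boundary. Insert into $F_U$ the two paths
$$q\to w\to t,\qquad q'\to\tilde t\to w,$$
where $w$ is the first copy of that vertex and $\tilde t$ is an *extra copy* of $t$. Match the new lens with the face whose sides end in $q\to w$ and $q'\to\tilde t\to w$. Call $w\to t$ the *exit edge* of $U$. Every edge of $H^*$ other than an exit edge is a copy of an edge of $H$.

Identify each vertex of $H$ with its first copy. Let $U^*$ be the set of vertices eventually drawn inside $F_U$. A first copy lies in $U^*$ exactly when the vertex lies in $U$.

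By (a) and (b), each path inserted in $F_U$ by a later move ends at a copy of a vertex of $U$. This has two consequences.

- The exit edge of $U$ is the only edge leaving $U^*$. Edges entering $U^*$ come from the boundary of $F_U$, but not from its top.
- The extra copy $\tilde t$ never receives a second incoming edge. Hence the top of every matched face is a first copy.

Suppose a directed walk enters $U^*$ and then leaves it. Replace that portion by the directed boundary path of $F_U$ with the same ends. This path has positive length and contains no exit edge. We call the replacement a *shortcut*; it reduces the number of exit edges in the walk.

Repeated shortcuts would turn a directed cycle of $H^*$ into a closed walk that projects to $H$. So $H^*$ is acyclic. Every inserted vertex has an incoming and an outgoing edge, so $H^*$ has one source and one sink, both on the outer triangle. Take $\alpha,\beta$ from (F1) and restrict them to first copies.

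**Step 3 – Verification.** Following outgoing edges from $v\in U$ in $H^*$ eventually uses the exit edge of $U$. This proves (c).

When an edge $u\to v$ of $H$ is first copied, the head of the copy is the first copy of $v$. Its tail is either the first copy of $u$, or the extra copy made at some advance $U$. In the latter case, $u=t_U$ and the edge lies in $\Delta_U$. This proves (d).

Under the hypothesis of (e), $H^*$ has a walk from $v$ to $y$. Choose one with the fewest exit edges. If it has none, then $v\preccurlyeq y$. Otherwise, let the last one belong to $U$. No shortcut is possible, so $v\in U$. The rest of the walk gives $t_U\preccurlyeq y$. Finally $y\notin U$, since otherwise $y$ would reach $t_U$ in $H^*$ and close a cycle. ∎

Given a vertex $y$, call $U\in\mathcal U$ *full* if $y\in U$ and $t_U\preccurlyeq y$. The full sets form a chain $U_1\supsetneq\dots\supsetneq U_n$. Put $U_0=V(H)$ and $U_{n+1}=\varnothing$.

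**Lemma 3 (Seven Cuts).** *There is a list of seven functions such that, for every $y$ and $0\le j\le n$, some run keeps $y$ and lifts every $v\in U_j\setminus U_{j+1}$ with $v\not\preccurlyeq y$. The first two functions are monotone and are used only to drop vertices. The other five are used only to lift.*

*Proof.* **Step 1 – The functions.** Inclusion makes $\mathcal U\cup\{V(H)\}$ a rooted tree. Let $\pi_1,\pi_2$ be two preorder numberings that visit children in opposite orders. Then $U\supseteq U'$ if and only if $\pi_i(U)\le\pi_i(U')$ for both $i$. Give each vertex the numbers of the smallest set containing it. The sets are upsets, so $\pi_1$ and $\pi_2$ are monotone.

Next, consider all pairs $(v,y)$ for which some $U\in\mathcal U$ satisfies
$$v,y\in U,\qquad t_U\preccurlyeq v,\qquad t_U\not\preccurlyeq y.\tag{3}$$
Suppose they contain an alternating cycle $(v_i,y_i)$. Let $X_i$ be the witnessing sets, let $t_i=t_{X_i}$, and let $X_1$ have the largest size.

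Since $v_i\preccurlyeq y_{i+1}$, we have $y_{i+1}\in X_i\cap X_{i+1}$. By induction, every $X_i$ meets $X_1$ and hence lies in it. In particular, $t_1\notin X_i$ for all $i$. If $t_1\preccurlyeq t_i$, then $t_1\preccurlyeq y_{i+1}$, and (2) gives $t_1\preccurlyeq t_{i+1}$. Going around the cycle yields $t_1\preccurlyeq y_1$, a contradiction.

By (F2), some monotone $\gamma$ has $\gamma(v)>\gamma(y)$ for all pairs in (3). Our list is $\pi_1,\pi_2,\pi_1,\pi_2,\gamma,\alpha,\beta$.

**Step 2 – The run.** Put $y^*=t_{U_{j+1}}$ if $j<n$, and $y^*=y$ otherwise. Then $y^*\preccurlyeq y$, and $y^*\in U_j$ by (b). Keep, in turn, the vertices satisfying
$$\pi_1\ge\pi_1(U_j),\quad\pi_2\ge\pi_2(U_j),\quad\pi_1\le\pi_1(y),\quad\pi_2\le\pi_2(y),$$
$$\gamma\le\gamma(y),\quad\alpha\le\alpha(y^*),\quad\beta\le\beta(y^*).$$
The vertex $y$ is kept throughout, using (c) for the last two cuts. The first five cuts are admissible by monotonicity. After two cuts the window is $U_j$. After four,
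$$\text{every }U\in\mathcal U\text{ that meets the window contains }y.\tag{4}$$

Now let $u\to v$ be an edge in the window after five cuts, along which $\alpha$ or $\beta$ decreases. By (d), $u=t_U$ and $v\in U$ for some $U$. By (4), $y\in U$. Since $v$ survived the cut by $\gamma$, we have $t_U\preccurlyeq y$. So $U$ is full.

As $u\in U_j\setminus U$, it follows that $U\subseteq U_{j+1}$. By (b), both $u$ and $v$ lie in $U_{j+1}\cup\{y^*\}$. By (c), both survive the last two cuts. These cuts are therefore admissible.

**Step 3 – What is lifted.** A vertex $v\in U_j\setminus U_{j+1}$ is never dropped. Suppose that $v\not\preccurlyeq y$ and that $v$ is kept throughout. Then $v\not\preccurlyeq y^*$, so (e) gives a set $U$ with $v\in U$, $y^*\notin U$ and $t_U\preccurlyeq y^*\preccurlyeq y$. By (4), $U$ is full. Since $v\notin U_{j+1}$, we get $U\supseteq U_j\ni y^*$, a contradiction. ∎

**Lemma 4 (Lifting Neighbourhoods).** *Let $H$ be any planar DAG with a unique source $r$.*

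(i) *There is a list of seven functions such that, for all $y,z$, some run keeps $y$ and lifts every $v\not\preccurlyeq y$ that equals $z$ or is an in-neighbour of $z$. The first two functions are monotone and only drop. The others only lift.*

(ii) *Four functions, used only to lift, can be placed in front of this list so that, for every $y\ne r$, some run keeps $y$ and lifts every out-neighbour $v$ of $r$ with $v\not\preccurlyeq y$.*

*Proof.* Fill the faces with new vertices to obtain a triangulation containing $H$ as an induced subgraph. Order the new vertices after the old ones, so that each has an earlier neighbour, and direct each new edge toward its later end. The order on the old vertices is unchanged, and $r$ is still the only source. By (R1), we may thus assume the setting of Lemma 3.

(i) Choose $j$ with $z\in U_j\setminus U_{j+1}$. If $v\preccurlyeq z$, then $v\notin U_{j+1}$, because that set is an upset. If also $v\not\preccurlyeq y$, then $v\in U_j$ by (2). Apply Lemma 3.

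(ii) Call the out-neighbours of $r$ *ports*. Number them in their order around $r$, starting from the outer face. If $U\in\mathcal U$ contains a port, then $r$ lies on its bounding cycle, and by (a) the ports in $U$ are consecutive.

Let $j$ be the largest index for which $U_j$ contains a port. Lemma 3 lifts all ports $v\not\preccurlyeq y$ in $U_j$. It suffices to lift beforehand those outside $U_j$. We use two monotone functions for the ports that come before those of $U_j$. Their mirror images handle the ports that come after.

Let $\sigma(u)$ be minus the least number of a port $\preccurlyeq u$, with $\sigma(r)=-\infty$. This function is monotone. The cut $\sigma\le\sigma(y)$ lifts each port that comes before all ports $\preccurlyeq y$.

Each remaining port $v$ gives a pair $(v,y)$ of the following kind:

> $v$ is a port with $v\not\preccurlyeq y$. There are a port $a\preccurlyeq y$ before $v$, and a set $U$ that is full for $y$ and contains ports, all of them after $v$.

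We show that the set of all such pairs has no alternating cycle. Then (F2) supplies the second function, which we also cut at its value on $y$.

Take two such pairs $(v,y)$ and $(v',y')$ with $v\preccurlyeq y'$. Let $a,U$ be witnesses for the first, and $U'$ a witnessing set for the second. We claim that either $U'\supsetneq U$, or all ports of $U'$ come before those of $U$.

By (2), $v$ reaches no vertex of $U$. Thus $y'\notin U$ and $U'\not\subseteq U$. We may therefore assume that $\Delta_U$ and $\Delta_{U'}$ are disjoint.

Again by (2), there is a directed path $P$ from $r$ to $t_U$ that begins with $r\to a$. It avoids $\Delta_U$, because $t_U\notin U$. It also avoids $\Delta_{U'}$, since otherwise the upset $U'$ would contain $y$. Close $P$ to a simple curve $\Gamma$ by an arc through $\Delta_U$.

A directed path starting at $v$ meets neither $P$ nor $\Delta_U$, because $v\not\preccurlyeq y$. Hence $y'$ lies on the same side of $\Gamma$ as $v$. So does the whole disk $\Delta_{U'}$, which is disjoint from $\Gamma$. At $r$, this side occupies the angle from the edge $r\to a$, through the edge $r\to v$, to the arc. The edges from $r$ to the ports of $U'$ lie in that angle, which proves the claim.

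Along an alternating cycle, the pair (first port of $U$, $-|U|$) would thus decrease lexicographically at every step. This is impossible. ∎

### B.3 Embedding Results for Planar DAGs

**Lemma 5 (Two Layers).** *Let $G$ be a planar DAG whose vertex set is the disjoint union $\{r\}\cup A\cup B$. Suppose that $r$ is a source, that $B$ is the set of other vertices reachable from $r$, and that every vertex of $A$ reaches $B$. Then $\operatorname{cut}(G[A\cup B])\le22$.*

*Proof.* All edges between $A$ and $B$ point into $B$. Call them *crossing edges*. We form two planar DAGs, each with a unique source, merging parallel edges.

- For $H_B$, contract each component $K$ of $G[A]$ to a vertex $z_K$, and direct its edges toward $z_K$. The in-neighbours of $z_K$ are the heads of the crossing edges from $K$.
- For $H_A$, contract $B\cup\{r\}$ to one vertex, and reverse every edge. The out-neighbours of the source are the tails of the crossing edges.

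**Step 1 – The list.** We use the following $1+2+7+11+1$ functions.

1. The indicator $\mathbf 1_B$.
2. The index of the component of $G[A]$, and its negative. Both are extended by $+\infty$ on $B$, which makes them monotone.
3. The functions of Lemma 4(i) for $H_B$. Extend the first two to $A$ by $\varphi(u)=\min\{\varphi(b):b\in B,\ u\preccurlyeq b\}$, which keeps them monotone. Extend the other five by $-\infty$ on $A$.
4. The negatives of the eleven functions of Lemma 4(ii) for $H_A$, as in (R4). Extend a function by $+\infty$ on $B$ if it is now used to drop, and by $-\infty$ if it is now used to lift.
5. The indicator $\mathbf 1_A$.

Let $x\not\preccurlyeq y$. If $x\in B$ and $y\in A$, the first function resolves the pair. If both lie in $B$, cut down to $B$ and apply Lemma 4(i) with $z=x$. If both lie in $A$, do the same in $H_A$ with $x$ and $y$ exchanged. It remains to treat $x\in A$, $y\in B$.

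**Step 2 – Removing heads.** Use group 2 to cut down to $K\cup B$, where $K$ is the component of $x$. Then run group 3 for $y$ and $z=z_K$. This is admissible, because the extended functions do not decrease along edges inside $A$ or along crossing edges.

The run keeps $y$. To see that it keeps $x$, let $b\in B$ with $x\preccurlyeq b$. There is an in-neighbour $v$ of $z_K$ with $x\preccurlyeq v\preccurlyeq b$. Then $v\not\preccurlyeq y$, so the run lifts $v$, and in particular $v$ survives the two dropping cuts. By monotonicity, so does $b$. By the definition as a minimum, so does $x$. The five lifting cuts remove nothing from $A$.

Every crossing edge $u\to v$ left in the window now has $v\preccurlyeq y$, and therefore $x\not\preccurlyeq u$.

**Step 3 – Removing tails.** Run group 4, with $x$ as the vertex to be kept. This run drops every tail $u$ with $x\not\preccurlyeq u$, and removes nothing from $B$.

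Admissibility needs checking only on crossing edges. A dropping function increases along them. A lifting function keeps both ends of each crossing edge in the window, because its tail is dropped at a later step. So the run is admissible.

The final window contains $x$ and $y$ but no crossing edge. On it, $\mathbf 1_A$ is monotone and resolves $(x,y)$. ∎

**Layering.** Let $G$ be a connected DAG and $r_0$ any vertex. Let $L_0$ be the set of vertices reachable from $r_0$. For odd $i$, let $L_i$ consist of the unassigned vertices that reach an earlier layer. For even $i>0$, let it consist of the unassigned vertices reachable from an earlier layer.

The union $L_0\cup\dots\cup L_i$ is closed under successors for even $i$, and under predecessors for odd $i$. Hence every edge between different layers goes from an odd layer to an adjacent even layer.

Give each $v\ne r_0$ a parent in its own layer or the previous one. Choose an in-neighbour if the layer of $v$ is even, and an out-neighbour if it is odd. Acyclicity makes this a spanning tree, which we call the *layering tree*. Each root path meets each layer in at most one directed path, and each union $L_0\cup\dots\cup L_i$ is connected.

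Write $\ell(v)$ for the index of the layer of $v$. The functions $\eta_1=\lfloor\ell/2\rfloor$ and $\eta_2=-\lceil\ell/2\rceil$ are monotone. If neither is larger at $x$ than at $y$, then
$$\lfloor\ell(x)/2\rfloor\le\lfloor\ell(y)/2\rfloor\le\lceil\ell(y)/2\rceil\le\lceil\ell(x)/2\rceil,$$
so one of them agrees on $x$ and $y$. We conclude:

> **(L)** Two functions either resolve $(x,y)$, or cut down to a set $L_i\cup L_{i+1}$ containing both vertices.

For each parity of $i$, these sets are disjoint.

*Proof of Theorem 1.* Suppose first that $G$ is connected. For even $i>0$, contract the layers before $L_i$ to a vertex $r$. For $i=0$, add a new vertex $r$ with an edge to $r_0$. After deleting the layers beyond $L_{i+1}$, Lemma 5 applies with $B=L_i$ and $A=L_{i+1}$. For odd $i$, the same argument applies after reversing all edges.

By (L) and (R3), $\operatorname{cut}(G)\le2+2\cdot22=46$. By (1), every planar DAG has $\operatorname{cut}(G)\le48$. Lemma 1 gives dimension $2\cdot48+1=97$. ∎

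*Proof of Corollary 1.* Order the vertices as in (F3). Greedy colouring gives $c:V\to\{1,\dots,11\}$ such that each vertex and its earlier neighbours have pairwise different colours. Put $\xi(v)=e_{c(v)}/\sqrt2\in\mathbb R^{11}$, so that every edge has length one.

Consider the map that sends a configuration to its vector of squared edge lengths. Its derivative at $\xi$ is surjective. Indeed, given a linear dependence among the rows, take the latest vertex $v$ incident with an edge in its support. The columns of $v$ give a dependence among the vectors $\xi(v)-\xi(u)$, for earlier neighbours $u$. The colouring makes these vectors independent.

The image of the map therefore contains a neighbourhood of the all-ones vector. For large $p$, it contains $(W(e)^{2/p})_{e\in E}$. Choose a configuration $\xi'$ with these squared lengths.

Finally, take $f$ and $\mathsf M$ from Theorem 1. A ReLU network can interpolate arbitrary values on a finite set, so we may set $\mathcal E(x_v)=(\xi'(v),f(v))$. ∎

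### B.4 Embedding Results Beyond Planarity

**Lemma 6 (Deleting Paths).** *If $Q$ is a directed path, possibly a single vertex, then $\operatorname{cut}(G)\le2+\operatorname{cut}(G-Q)$. If $G$ is connected and $S$ is a union of $c$ root paths of a layering tree, then $\operatorname{cut}(G)\le2+8c+\operatorname{cut}(G-S)$.*

*Proof.* Let $\varphi(v)$ be the position of the last vertex of $Q$ that reaches $v$, or $-\infty$ if there is none. Let $\psi(v)$ be the position of the first vertex of $Q$ that $v$ reaches, or $+\infty$. Both functions are monotone.

If $x\not\preccurlyeq y$, then $\varphi(y)<\psi(x)$. By (R2), we either resolve the pair, or keep it while imposing $\varphi\le\varphi(y)$ and $\psi\ge\psi(x)$. Since $\varphi=\psi$ on $Q$, the resulting window avoids $Q$. Continue with the list for $G-Q$.

For the second claim, apply (L). The set $S$ meets $L_i\cup L_{i+1}$ in at most $2c$ directed paths, which $4c$ functions remove. Pasting for each parity of $i$ gives $8c$ functions. Continue with the list for $G-S$. ∎

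**Lemma 7 (Separators).** *For every $h$ there is a $c'$ with the following property. Every $K_h$-minor-free graph $G$ on $k$ vertices has a set $Y$ of at most $c'$ vertices such that any component $G'$ of $G-Y$ with more than $k/2$ vertices has a vertex $r_0$ as follows. For every spanning tree of $G'$ rooted at $r_0$, deleting at most $c'$ root paths leaves components of size at most $k/2$.*

*Proof.* In the decomposition (F5), choose a bag $B$ such that all components of $G-B$ have at most $k/2$ vertices. Let $Y$ be the apices of its torso. A large component $G'$ must meet $B$. Put $B'=B\cap V(G')$, choose $r_0\in B'$, and fix a spanning tree $R$ of $G'$ rooted there.

The neighbours of any component of $G-B$ form a clique in the torso. Thus each vertex of $B'\setminus\{r_0\}$ is adjacent in the torso to its nearest proper $R$-ancestor in $B'$.

Let $X$ be the set of all attachments. Take the subgraph of $G_0$ induced on $X\cup(B'\cap V(G_0))$, and join consecutive attachments of each vortex. Add a new root adjacent to all of $X$, and also to $r_0$ if $r_0\in V(G_0)$. This graph has Euler genus bounded in terms of $h$, since boundedly many handles connect the disks and $r_0$.

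Give it the following spanning tree. The neighbours of the new root are its children. Every other vertex has its nearest proper $R$-ancestor in $B'$ as parent; this edge belongs to $G_0$, because the vertex lies in no vortex. Each root path of this tree contains at most one attachment, and its vertices in $B'$ lie on one root path of $R$.

Take the tree decomposition from (F4). Add each vortex bag $B_j$ to every bag containing $x_j$, and then restrict all bags to $B'$. Since consecutive attachments are adjacent, this is a tree decomposition of the torso induced on $B'$. Each bag is covered by boundedly many root paths of $R$.

Assign each vertex of $B'$ to a node whose bag contains it. Assign the vertices of each component of $G'-B'$ to a node whose bag contains all the component's neighbours in $B'$. Such a node exists because these neighbours form a clique.

Choose a node such that each branch at it receives at most $k/2$ vertices, and delete its bag from $G'$. Every remaining component is either a component of $G-B$ or is assigned entirely to one branch. In both cases, it has at most $k/2$ vertices. ∎

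*Proof of Theorem 2.* (i) Remove the $a$ nodes by Lemma 6, and pass to components by (1). In each component, remove the at most $2g$ root paths that (F4) gives for a layering tree. The remainder is planar, so
$$\operatorname{cut}(G)\le2a+2+(2+16g)+48.$$

(ii) Let $F(k)$ be the maximum of $\operatorname{cut}(G)$ over $K_h$-minor-free DAGs with at most $k$ nodes. Remove $Y$ and pass to components. If there is a large component, apply Lemma 7 to its layering tree rooted at $r_0$, and pass to components again. Lemma 6 and (1) give
$$F(k)\le10c'+6+F(\lfloor k/2\rfloor),\qquad F(1)=0.$$

In both cases, Lemma 1 completes the proof. ∎

### B.5 Lower Bounds

*Proof of Proposition 1.* Take directed paths $z_1\to\dots\to z_{m-1}$ and $w_{m-1}\to\dots\to w_1$. Add nodes $a_1,\dots,a_m,b_1,\dots,b_m$ and the edges
$$a_i\to z_i\to b_{i+1},\qquad a_{i+1}\to w_i\to b_i\qquad(1\le i<m).$$
To see planarity, draw the two paths lengthwise on a cylinder, with the $a_i$ in one strip between them and the $b_i$ in the other. We have $a_i\preccurlyeq b_j$ exactly when $i\ne j$.

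Each output coordinate $g$ of $\mathcal T\circ\mathcal E$ must be monotone, and each $i$ needs a coordinate with $g(a_i)>g(b_i)$. One coordinate cannot serve both $i$ and $j\ne i$, since then
$$g(a_i)>g(b_i)\ge g(a_j)>g(b_j)\ge g(a_i).$$
Thus at least $m$ outputs are needed. ∎

*Proof of Proposition 2.* By Alon et al. (1985), there is an $m\times m$ sign matrix $S$ such that every real matrix with these strict signs has rank $\Omega(m)$. Take nodes $x_i,b_i,y_i$ for $1\le i\le m$. Add $x_i\to b_j$ if $S_{ij}=1$, and $b_j\to y_i$ if $S_{ij}=-1$. Then $x_i\not\preccurlyeq y_i$.

Let $f$ embed this DAG in $\mathbb R^T$ with a cone $C$. The edge vectors $f(v)-f(u)$ generate a polyhedral subcone of $C$ that does not contain $f(y_i)-f(x_i)$. By Farkas' lemma, there is a linear functional $\ell_i$ such that $\ell_i\circ f$ is monotone and is larger at $x_i$ than at $y_i$.

Choose $\theta_i$ strictly between these two values. The matrix $\big(\ell_i(f(b_j))-\theta_i\big)_{ij}$ has signs $S$ and rank at most $T+1$. Hence $T=\Omega(m)$, with $3m$ nodes.

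Finally, route the incoming and outgoing edges of each node through binary trees. This gives maximum degree three and $O(m^2)$ nodes, and preserves the order on the original nodes. ∎
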